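\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Q}{\widehat{Q}}
\newcommand{\F}{\mathfrak{F}}

\begin{document}

\begin{frontmatter}

\title{A direct proof of Stackelberg controllability for an expanding string with two superposed controls at the fixed endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation on the interval $0<x<1+kt$, where $0<k<1$. The Dirichlet datum at the fixed endpoint is the sum of a leader control and a follower control, both acting throughout $(0,T)$, and the follower minimizes a quadratic tracking cost. De Jesus proved, by duality and Holmgren's theorem, that the leader controls this system approximately when $T$ is large. We give a short constructive proof. The total control is read off from d'Alembert's formula, and the Euler--Lagrange equation of the follower then gives the leader explicitly. No coupled adjoint system, unique continuation theorem or observability inequality is needed. The proof yields exact controllability in $L^2\times H^{-1}$ for $T\ge 2/(1-k)$, and shows that approximate controllability fails for smaller $T$. The optimality system for the leader is recovered as a consequence.
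\end{abstract}

\end{frontmatter}

\section{Introduction}

When two controls with different aims act on one system, a rule is needed to decide between them. In the model of von Stackelberg \cite{St}, the rule is an order of play. The \emph{leader} announces its choice, and the \emph{follower} replies by minimizing a cost of its own. The controllability question is whether the leader can still steer the system once this reply is taken into account.

For the wave equation in a fixed domain, this question goes back to J.-L. Lions \cite{Li}. Exact controllability with a leader and two followers was later studied by Araruna, Fern\'andez-Cara and da Silva \cite{AFS1,AFS2}. De Jesus \cite{Je} considered a string of length $1+kt$, $0<k<1$, driven at its fixed endpoint by the sum of the two controls. His main result, \cite[Theorem 4.1]{Je}, is that the final states available to the leader are dense in $L^2\times H^{-1}$ provided that
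\begin{equation}\label{oldT}
T>\frac1k\left(e^{\frac{2k(1+k)}{(1-k)^3}}-1\right).
\end{equation}
His proof splits the optimality system of the follower into two coupled forward--backward systems and introduces a third one as an adjoint. Duality then reduces density to a uniqueness property, for which Holmgren's theorem is invoked. Oliveira, de Jesus and de Sousa-Neto \cite{OJS} apply the same scheme to more general boundary curves, and quote the uniqueness property from \cite{WHL}.

Here we construct the leader directly, in two steps.
\begin{enumerate}
\item Choose the \emph{total} control first. The Euler--Lagrange equation of the follower says what share of it the follower will supply, and the leader supplies the rest.
\item The state is a travelling wave plus its reflection. If $T\ge 2/(1-k)$, these two waves are determined at time $T$ by disjoint pieces of one arbitrary profile. Both can therefore be prescribed.
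\end{enumerate}
This proves the theorem of de Jesus with exact in place of approximate controllability, and with the sharp condition $T\ge2/(1-k)$ in place of \eqref{oldT}. The only fact about the wave equation that we quote is the well-posedness needed to state the problem.

Both steps have antecedents. The first is the primal counterpart of the point in \cite{Je} where the second adjoint state is seen to vanish. The second is the classical method of characteristics. For a \emph{single} control, exact controllability under \eqref{oldT} is due to Cui, Jiang and Wang \cite{CJW}, and the sharp time $2/(1-k)$ to Sengouga \cite{Se}, who used Fourier series and the Hilbert Uniqueness Method. More general boundary curves were treated by Haak and Hoang \cite{HH}, Gugat \cite{Gu} and Mokhtari \cite{Mo}. The last of these, where explicit $H^1$ controls are built along characteristics, is the closest to our second step. We claim no novelty for the single-control result, but we prove it in full. Our contribution is the short route to the hierarchical theorem.

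\subsection{Organization of the paper}

Section \ref{s2} states the problem and gives the formula for the state. The two steps above are carried out in Sections \ref{s3} and \ref{s4}, which complete the proof of the main theorem. Section \ref{s5} deduces the optimality system for the leader.

\section{Problem formulation}\label{s2}

Throughout, $0<k<1$ and $T>0$. We write
\[
\alpha(t)=1+kt,\qquad \Omega_t=(0,\alpha(t)),\qquad \Q=\{(x,t):\ x\in\Omega_t,\ 0<t<T\},
\]
and use the real Hilbert spaces
\[
U=L^2(0,T),\qquad H=L^2(\Omega_T)\times H^{-1}(\Omega_T),\qquad Y=H^1_0(\Omega_T)\times L^2(\Omega_T).
\]
Elements of $U$ are extended by zero to $\mathbb R$, and a prime denotes $\partial/\partial t$. Given $(u_0,u_1)\in L^2(0,1)\times H^{-1}(0,1)$ and $w\in U$, the state $u$ solves
\begin{equation}\label{state}
\left|
\begin{array}{ll}
u''-u_{xx}=0 & \text{in }\Q,\\[3pt]
u(0,t)=w(t),\quad u(\alpha(t),t)=0 & \text{for }0<t<T,\\[3pt]
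u(\cdot,0)=u_0,\quad u'(\cdot,0)=u_1 & \text{in }\Omega_0.
\end{array}
\right.
\end{equation}
The total control $w$ is the sum of a leader $w_1$ and a follower $w_2$:
\begin{equation}\label{sum}
w=w_1+w_2,\qquad w_1,w_2\in U.
\end{equation}
This is case (2.4) of \cite{Je}, the case in which Theorem 4.1 of that paper is asserted and proved (see also Remark \ref{disjoint}). Given $\sigma>0$ and $u_2\in L^2(\Q)$, the cost of the follower is
\[
J_2(w_1,w_2)=\frac12\iint_{\Q}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_0^Tw_2^2\,dt .
\]
As in \cite{Je}, a minimizer of $J_2(w_1,\cdot)$ on $U$ is called a \emph{Nash equilibrium} for $w_1$.

\begin{remark}\label{zero}
Let $z$ solve \eqref{state} with $w=0$. Replacing $u$ by $u-z$ and $u_2$ by $u_2-z$ leaves $J_2$ unchanged and translates all final states by one element of $H$. We therefore assume from now on that $u_0=u_1=0$.
\end{remark}

Solutions are understood by transposition, as in \cite{Je}. We recall this standard notion; see \cite{Mi} and \cite[Section 1]{Se}. For $h\in L^2(\Q)$ and $\xi=(\xi^0,\xi^1)\in Y$, the equation $\theta''-\theta_{xx}=h$ has a unique finite-energy solution that vanishes at both endpoints and satisfies $(\theta(T),\theta'(T))=\xi$. Moreover, $\theta_x(0,\cdot)\in U$. The solution $u\in L^2(\Q)$ of \eqref{state} and its final state $(u(T),u'(T))\in H$ are characterized by Green's identity
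\begin{equation}\label{green}
\iint_{\Q}uh\,dx\,dt+\langle u'(T),\xi^0\rangle-(u(T),\xi^1)=\int_0^Tw(t)\,\theta_x(0,t)\,dt
\end{equation}
for all $h$ and $\xi$. For the main theorem we need only that this identity determines the solution, holds for smooth solutions, and passes to limits.

Reflection at the moving endpoint is described by the increasing affine map
\[
r(s)=\frac{(1-k)s-2}{1+k},
\]
which satisfies
\begin{equation}\label{r}
r(t+\alpha(t))=t-\alpha(t),\qquad r(s)<s-1\quad\text{for }s\ge0 .
\end{equation}

\begin{lemma}[d'Alembert's formula]\label{dal}
The map $f\mapsto w=(f-f\circ r)|_{(0,T)}$ is an isomorphism of $U$. The solution of \eqref{state} with this control and zero initial data is
\begin{equation}\label{wave}
u(x,t)=f(t-x)-f(r(t+x)).
\end{equation}
With $a(x)=f(T-x)$ and $b(x)=-f(r(T+x))$ for $x\in\Omega_T$, its final state is
\begin{equation}\label{final}
u(T)=a+b,\qquad u'(T)=(b-a)_x .
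\end{equation}
In particular, $Sw=u$ defines a bounded operator $S:U\to L^2(\Q)$.
\end{lemma}

\begin{proof}
The operator $Rf=(f\circ r)|_{(0,T)}$ is bounded on $U$. By \eqref{r}, $R^nf$ vanishes on $(0,n)$. Hence $R$ is nilpotent and $I-R$ is invertible.

If $f\in C_c^\infty(0,T)$, then \eqref{wave} is a smooth solution of the wave equation and satisfies \eqref{final}. It equals $w$ at $x=0$, and it vanishes at $x=\alpha(t)$ by \eqref{r}. Its initial data vanish, since $-x$ and $r(x)$ are negative for $0<x<1$. Thus \eqref{green} holds. Finally, $w\in U$, the function \eqref{wave} in $L^2(\Q)$ and the pair \eqref{final} in $H$ all depend continuously on $f\in U$. So \eqref{green} extends to every $f\in U$ by density.
\end{proof}

\section{Nash equilibrium}\label{s3}

We write the optimality condition of the follower as a formula for the leader in terms of the total control.

\begin{theorem}\label{nash}
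Assume \eqref{sum}, with $\sigma>0$ and $u_2\in L^2(\Q)$. Every $w_1\in U$ has a unique Nash equilibrium $\F(w_1)$. Moreover, every $w\in U$ equals $w_1+\F(w_1)$ for exactly one leader, namely
\begin{equation}\label{leader}
w_1=w+\frac1\sigma S^*(Sw-u_2).
\end{equation}
\end{theorem}

\begin{proof}
Let $w=w_1+w_2$. For every $v\in U$,
\[
J_2(w_1,w_2+v)-J_2(w_1,w_2)=\big(\sigma w_2+S^*(Sw-u_2),v\big)+\frac12\|Sv\|^2+\frac\sigma2\|v\|^2 .
\]
So $w_2$ is a minimizer if and only if $\sigma w_2+S^*(Sw-u_2)=0$. Since $w_2=w-w_1$, this is \eqref{leader}. The bounded symmetric operator $M=I+\sigma^{-1}S^*S$ satisfies $M\ge I$ and is therefore invertible. Hence \eqref{leader} is a one-to-one correspondence between $w\in U$ and $w_1\in U$, which proves both assertions.
\end{proof}

\begin{remark}\label{sign}
By \eqref{green}, $\F(w_1)=-\sigma^{-1}p_x(0,\cdot)$, where $p$ is the function $\theta$ associated with $h=u-u_2$ and $\xi=0$. Thus $(u,p)$ solves the optimality system of \cite[Theorem 3.1]{Je}. Here and in Section \ref{s5}, our signs agree with those of \cite{Je} when the boundary derivative there is read as the outward one, $-\partial_x$.
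\end{remark}

\section{On the exact and approximate controllability}\label{s4}

By Theorem \ref{nash}, the leader can produce any total control. It remains to write down one that reaches the target.

\begin{theorem}\label{main}
Assume \eqref{sum}, with $0<k<1$, $\sigma>0$ and $u_2\in L^2(\Q)$. If $T\ge2/(1-k)$, then for every $(u^0,u^1)\in H$ there is $w_1\in U$ such that the solution of \eqref{state} with $w=w_1+\F(w_1)$ satisfies
\[
u(T)=u^0,\qquad u'(T)=u^1 .
\]
\end{theorem}

\begin{proof}
Like every element of $H^{-1}(\Omega_T)$, $u^1$ is the derivative $V_x$ of some $V\in L^2(\Omega_T)$. By \eqref{r}, the affine maps $x\mapsto r(T+x)$ and $x\mapsto T-x$ send $\Omega_T$ onto the disjoint intervals
\[
\big(r(T),\,T-\alpha(T)\big)\qquad\text{and}\qquad\big(T-\alpha(T),\,T\big).
\]
Both lie in $(0,T)$, because $T\ge2/(1-k)$ means that $r(T)\ge0$. We can therefore define $f\in U$ by
\[
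f(T-x)=\frac{u^0(x)-V(x)}2,\qquad f(r(T+x))=-\frac{u^0(x)+V(x)}2\qquad(x\in\Omega_T),
\]
and $f=0$ elsewhere. In Lemma \ref{dal} we then have $a+b=u^0$ and $b-a=V$. So the control $w=(f-f\circ r)|_{(0,T)}$ leads to the final state $(u^0,u^1)$. Take the leader $w_1$ given by \eqref{leader}.
\end{proof}

\begin{corollary}[{\cite[Theorem 4.1]{Je}}]\label{cor}
Assume \eqref{sum}, with $0<k<1$, $\sigma>0$ and $u_2\in L^2(\Q)$, and let $T$ satisfy \eqref{oldT}. As $w_1$ ranges over $U$, with $w_2=\F(w_1)$, the final states $(u(T),u'(T))$ form a dense subset of $H$.
\end{corollary}

\begin{proof}
Since $e^y-1\ge y$, condition \eqref{oldT} gives $T>2(1+k)/(1-k)^3>2/(1-k)$. By Theorem \ref{main}, the final states fill all of $H$.
\end{proof}

This completes the proof of the main result. The next two remarks show that the hypotheses on the time and on the controls cannot be dropped.

\begin{remark}[The time is sharp]
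If $T<2/(1-k)$, then $r(T)<0$. Hence $b$ vanishes on an interval $(0,\delta)\subset\Omega_T$ that does not depend on $f$. By Lemma \ref{dal}, every final state satisfies $u(T)_x+u'(T)=2b_x=0$ on $(0,\delta)$. This condition defines a proper closed subspace of $H$, so the final states are not dense.
\end{remark}

\begin{remark}[Disjoint supports]\label{disjoint}
The formulation in \cite{Je} also mentions controls acting on disjoint parts of $\{0\}\times(0,T)$. In that setting density can fail, however large $T$ is. Take $u_2=0$ and $0<\varepsilon<\min(1,T)$. Let the leader act on $(T-\varepsilon,T)$ and the follower on $(0,T-\varepsilon)$.

Lemma \ref{dal} gives $(Sw_1)(x,t)=w_1(t-x)$. So $(Sw_1)(T)$ is supported in $[0,\varepsilon]$ and has norm $\|w_1\|$, while $\|Sw_1\|^2\le\varepsilon\|w_1\|^2$. The optimal reply satisfies $J_2(w_1,w_2)\le J_2(w_1,0)$, and hence $\sigma\|w_2\|^2\le\varepsilon\|w_1\|^2$. The map $w\mapsto(Sw)(T)$ is bounded, so $\|(Sw_2)(T)\|\le\frac12\|w_1\|$ for all $w_1$ once $\varepsilon$ is small. Every final position then satisfies
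\[
\|u(T)\|_{L^2(\varepsilon,\alpha(T))}\le\tfrac12\|w_1\|\le\|u(T)\|_{L^2(0,\varepsilon)},
\]
which excludes density.
\end{remark}

\section{Optimality system for the leader}\label{s5}

We finish by recovering \cite[Theorem 5.1]{Je}, now for all $T\ge2/(1-k)$. We use the dual problem of \cite{Je}, and check optimality directly, in the manner of \cite{FPZ}. Given $(u^0,u^1)\in H$ and $\rho_0,\rho_1>0$, the leader minimizes $\frac12\|w_1\|^2$ subject to
\begin{equation}\label{balls}
\|u(T)-u^0\|_{L^2}\le\rho_0,\qquad\|u'(T)-u^1\|_{H^{-1}}\le\rho_1,
\end{equation}
where $u=S(w_1+\F(w_1))$.

Define bounded operators $E,A:U\to Y^*$ by $Ew=((Sw)'(T),-(Sw)(T))$ and $A=EM^{-1}$, with $M=I+\sigma^{-1}S^*S$ as before. Put
\[
e(w_1)=\big(u'(T)-u^1,\ u^0-u(T)\big),\qquad N(\eta)=\rho_1\|\eta^0\|_{H_0^1}+\rho_0\|\eta^1\|_{L^2}.
\]
Then $e(w_1)=Aw_1+e(0)$ by \eqref{leader}, and \eqref{balls} is equivalent to
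\begin{equation}\label{adm}
\langle e(w_1),\eta\rangle+N(\eta)\ge0\qquad\text{for all }\eta\in Y.
\end{equation}

\begin{theorem}
Under the hypotheses of Theorem \ref{main}, including $T\ge2/(1-k)$, there is a unique $\xi\in Y$ such that
\begin{equation}\label{vi}
\langle e(A^*\xi),\eta-\xi\rangle+N(\eta)-N(\xi)\ge0\qquad\text{for all }\eta\in Y.
\end{equation}
The unique optimal leader is $w_1=A^*\xi=\varphi_x(0,\cdot)$, where $(\varphi,\psi)$ is the unique solution of
\begin{equation}\label{os}
\left|
\begin{array}{l}
\varphi''-\varphi_{xx}=\psi,\quad\psi''-\psi_{xx}=0\quad\text{in }\Q,\\[3pt]
\varphi=0,\quad\psi=-\sigma^{-1}\varphi_x\quad\text{at }x=0,\\[3pt]
\varphi=\psi=0\quad\text{at }x=\alpha(t),\\[3pt]
(\varphi(T),\varphi'(T))=\xi,\quad\psi(\cdot,0)=\psi'(\cdot,0)=0,
\end{array}
\right.
\end{equation}
with $\varphi$ of finite energy and $\psi$ defined by transposition.
\end{theorem}

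\begin{proof}
By Theorem \ref{main}, $A$ is onto, so $\|A^*\eta\|\ge c\|\eta\|$ for some $c>0$. The functional $\frac12\|A^*\eta\|^2+\langle e(0),\eta\rangle+N(\eta)$ is thus continuous, strictly convex and coercive on $Y$. Its unique minimizer $\xi$ is characterized by \eqref{vi}.

Let $w_1=A^*\xi$. The choices $\eta=0$ and $\eta=2\xi$ give $\langle e(w_1),\xi\rangle+N(\xi)=0$. So \eqref{vi} reduces to \eqref{adm}, and $w_1$ is admissible. For any admissible leader $v$,
\[
(w_1,v-w_1)=\langle e(v)-e(w_1),\xi\rangle=\langle e(v),\xi\rangle+N(\xi)\ge0 .
\]
Hence $\|v\|^2\ge\|w_1\|^2+\|v-w_1\|^2$, and $w_1$ is the unique optimal leader.

Finally, \eqref{green} says that $\theta_x(0,\cdot)=S^*h+E^*\xi$. In terms of $g=\varphi_x(0,\cdot)$, solving \eqref{os} therefore amounts to solving $\psi=-\sigma^{-1}Sg$ and $g=S^*\psi+E^*\xi$. Eliminating $\psi$ gives $Mg=E^*\xi$, whose unique solution is $g=A^*\xi$.
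\end{proof}

\end{document}
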